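# Unstable Swing Modes of Multi-Microgrids: Certificate Violations, a Three-Quarters Law, and Worst-Case Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gholami and Sun proved that an equilibrium of a lossy multi-microgrid (multi-μG) is stable if every microgrid passes a local test. We determine how much of this guarantee survives when $k$ of the $n$ microgrids fail the test. The setting is theirs: swing equations on a connected network, constant voltage magnitudes, and positive synchronizing coefficients. However large the violations are, at most $3.04\,k^{1/4}n^{3/4}$ modes are unstable. If the other microgrids pass with a relative margin $0<\varepsilon\le1/4$, at most $\sqrt{\pi kn/\varepsilon}$ modes are unstable. Rings attain the smaller of these two bounds up to an absolute factor and rounding. In particular, one microgrid that misses the test by any fixed percentage can destabilize on the order of $n^{3/4}$ modes. Up to a logarithm, this remains true under any fixed positive limits on the R/X ratios and angle differences, provided that line strengths are unrestricted.

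## I. Introduction

A distributed stability rule relies on the cooperation of every participant. In a multi-μG, some participants may be unable to follow it, for example because their inertia and damping belong to a diesel generator and cannot be retuned. One may hope that each such microgrid is responsible for only a few unstable modes. This paper shows that the hope is false and finds the correct worst-case order.

For lossy swing equations, Gholami and Sun [1], [2], building on Skar [3], assign a locally measurable index $\mathcal S_i$ to each microgrid. They prove stability when all indices are nonpositive and the equilibrium point (EP) has positive synchronizing coefficients. Their distributed control scheme has each microgrid enforce its own inequality. On the evidence of simulations, they also propose $\mathcal S_i$ as a measure of how stable the system is. Their theorem gives no conclusion for a lossy network once a single index is positive.

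Later decentralized certificates cover much richer device models [5], [6]. They are sufficient conditions for the absence of unstable modes. Exact counts of unstable eigenvalues are available for lossless networks, where the count equals the number of negative eigenvalues of a symmetric matrix [7], [8]. The instabilities studied here are oscillatory and are caused by the loss of that symmetry. We know of no earlier bound on their number in terms of local indices.

Another line of work locates the eigenvalues of directed Laplacians, starting with Dmitriev and Dynkin [9]. Refinements use cycle lengths [10] and cycle affinities [11], [12]. These results constrain one eigenvalue at a time, whereas we need to limit how many eigenvalues can be nearly undamped together.

Our proofs borrow four ideas. Matrix phases and their relation to eigenvalue angles come from [13], [14]. Cycle decompositions were used to obtain sector bounds in [11]. Counting with a positive trigonometric kernel and small power sums goes back to the equidistribution theory of Erdős and Turán [15]. The gain and phase analysis of a one-way ring is familiar from the secant criterion [16] and from cyclic vehicle platoons [17].

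Within the model and angle assumption of [1], the contributions are as follows.

- **A Spectral Inequality for the Index:** Theorem 1 bounds the total damping of the $r$ least damped modes in terms of the $r$ largest normalized indices, for every $r$ and every topology.
- **The Cost of Violations:** The largest number of unstable modes that $k$ violations can produce has order $k^{1/4}n^{3/4}$. A fixed margin at the other microgrids lowers the order to $\sqrt{kn}$.
- **Small Losses:** One violation can produce on the order of $(n/\log n)^{3/4}$ unstable modes in a nearly lossless ring with nearly equal angles.

Section II recalls the model, and Section III develops the phase estimates. Section IV states the main results, Section V gives an example, and Section VI concludes. The longer proofs are in the appendices.

## II. Background

### A. Notations

We write $j=\sqrt{-1}$, $s_+=\max\{s,0\}$, and $\mathbb C_+$ for the open right half plane. For a square matrix $X$, let $\Re X=(X+X^*)/2$ and $\Im X=(X-X^*)/(2j)$. The number of negative eigenvalues of a Hermitian matrix $X$ is $\operatorname{neg}X$.

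### B. Multi-Microgrid Model

The $n\ge2$ microgrids form a connected graph and obey

$$m_i\ddot\delta_i+d_i\dot\delta_i=P_{s_i}-\sum_{h}V_iV_hY_{ih}\cos(\theta_{ih}-\delta_i+\delta_h),\tag{1}$$

where $m_i,d_i,V_i>0$ are constants and $Y_{ih}\angle\theta_{ih}$ are the entries of the admittance matrix. As in [1], **every EP considered below lies in the set $\Omega$**, defined by $0<\theta_{ih}-\delta_i+\delta_h<\pi$ for both orientations of every line. The synchronizing coefficients

$$w_{ih}=V_iV_hY_{ih}\sin(\theta_{ih}-\delta_i+\delta_h),\qquad i\ne h,$$

are then positive on all lines.

Let $L$ be the Laplacian with $L_{ih}=-w_{ih}$ and zero row sums. Its diagonal is $L_{ii}=-Q_i-V_i^2B_{ii}$, where $Q_i$ is the reactive injection and $B_{ii}$ is the self-susceptance. The index of [1] is $\mathcal S_i=L_{ii}-d_i^2/(2m_i)$. We normalize it as

$$s_i=\frac{2m_i\mathcal S_i}{d_i^2}=\frac{2m_iL_{ii}}{d_i^2}-1>-1.\tag{2}$$

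Microgrid $i$ *complies* if $s_i\le0$, and it has *margin* $\varepsilon$ if $s_i\le-\varepsilon$.

Let $J$ be the Jacobian of (1) at the EP. By [1, Theorem 1], its nonzero real eigenvalues are negative. If all microgrids comply, or if the network is lossless, all its nonzero eigenvalues have negative real part.

**Definition 1.** A *mode* is a conjugate pair $\lambda,\bar\lambda$ of nonreal eigenvalues of $J$, counted with algebraic multiplicity. Its *damping angle* is $\zeta=\arcsin(-\Re\lambda/|\lambda|)$, so that $\sin\zeta$ is its damping ratio. We order the modes so that $\zeta_1\le\zeta_2\le\cdots$. A mode is *unstable* if $\zeta\le0$, and $\nu$ is the number of unstable modes.

Since $J$ is singular and has order $2n$, there are at most $n-1$ modes. The upper bounds below include modes on the imaginary axis. The unstable modes that we construct have strictly positive real part.

## III. Linearization and Phases of the Laplacian

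### A. Linearization

Put

$$A=I-\operatorname{diag}(L_{ii})^{-1}L,\qquad\tau_i=\frac{d_i}{L_{ii}},\qquad c_i=\frac{1+s_i}{2}.$$

The matrix $A$ is row stochastic and irreducible. Let $x$ be the angle deviation, $p_i=\tau_i\dot x_i$, and $q=Ax-x$. The linearization of (1) is

$$\tau_i\dot x_i=p_i,\qquad c_i\tau_i\dot p_i=q_i-p_i.\tag{3}$$

From now on $J$ is written in the coordinates $\xi=(x_i,p_i)_{i\le n}$. Its eigenvalues are the zeros of $\det(G(\lambda)-A)$, where

$$G=\operatorname{diag}(g_i),\qquad g_i(\lambda)=1+\tau_i\lambda+c_i\tau_i^2\lambda^2.\tag{4}$$

Let $\mu>0$ be the stationary distribution of $A$, and put $K=\operatorname{diag}(\mu)(I-A)$. Both the rows and the columns of $K$ sum to zero. This fact and Jensen's inequality give

$$\mathcal D(x):=\Re(x^*Kx)=\tfrac12\sum_{i,h}\mu_iA_{ih}|x_i-x_h|^2\ \ge\ \tfrac12\sum_i\mu_i|q_i|^2.\tag{5}$$

### B. Phases of a Matrix

Suppose that $\Re X\succ0$. The *phases* $\phi_1(X)\ge\phi_2(X)\ge\cdots$ are the arctangents of the eigenvalues of $(\Re X)^{-1/2}(\Im X)(\Re X)^{-1/2}$. The following facts are known [13], [14], and we include their short proof.

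**Lemma 1.** *Let $X$ and $Z$ have the same size, with $\Re X\succ0$ and $\Re Z\succ0$.*

*(i) If $0<\alpha<\pi/2$ and $\operatorname{neg}\Re(e^{j\alpha}X)<l$, then $\phi_l(X)\le\pi/2-\alpha$.*

*(ii) If $U$ has full column rank, the $l$-th smallest phase of $U^*XU$ is at least the $l$-th smallest phase of $X$.*

*(iii) The principal arguments of the eigenvalues of $X^{-1}Z$ sum to $\sum_l\phi_l(Z)-\sum_l\phi_l(X)$.*

*Proof.* The matrix $X$ is congruent to $\operatorname{diag}(1+j\tan\phi_l)$. Sylvester's law of inertia gives (i), and the Courant–Fischer theorem gives (ii).

For (iii), taking determinants shows that the two sides agree modulo $2\pi$. Each eigenvalue has the form $v^*Zv/v^*Xv$, so it avoids $(-\infty,0]$. Both sides are therefore continuous on the convex set of admissible pairs, and they agree at $X=Z=I$. ∎

### C. A Counting Form of the Sector Bound

**Proposition 1.** *For every $0<\theta\le1$,*

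$$\operatorname{neg}\Re(e^{j\theta}K)\le n\theta.$$

*Proof.* See Appendix A. ∎

For the one-way ring the count is $\lceil n\theta/\pi\rceil-1$, so the proposition is optimal up to a factor of $\pi$. It places no restriction on the topology or on the sizes of the weights.

## IV. Unstable Modes of Multi-Microgrid Networks

### A. The Main Counting Theorem

For $0<\eta\le1/4$, define the nondecreasing function

$$\Phi_\eta(s)=\begin{cases}0,&s\le-\eta,\\(s_++\eta)^{3/2},&-\eta<s\le\frac14-\eta,\\\pi/2,&s>\frac14-\eta.\end{cases}$$

**Theorem 1.** *Consider an EP of (1) in $\Omega$, and number the microgrids so that $s_1\ge\dots\ge s_n$. If there are at least $r$ modes, then for every $0<\eta\le1/4$,*

$$\sum_{l=1}^r\zeta_l\ \ge\ \frac{\eta\,r(r+1)}{2n}-\sum_{i=1}^r\Phi_\eta(s_i).\tag{6}$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *At an EP in $\Omega$, the following statements hold.*

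*(a) If all but at most $k$ microgrids comply, then*

$$\zeta_r\ge\frac{r^3}{54n^3}-\frac{\pi k}{2r},\qquad\nu\le(27\pi k)^{1/4}n^{3/4}.$$

*(b) If all but at most $k$ microgrids have margin $\varepsilon\in(0,1/4]$, then*

$$\zeta_r\ge\frac{\varepsilon r}{2n}-\frac{\pi k}{2r},\qquad\nu\le\sqrt{\pi kn/\varepsilon}.$$

*(c) If $s>0$ and $s_i\le s$ for all $i$, then $\nu\le n\sqrt{27s}$.*

*Proof.* The left side of (6) is at most $r\zeta_r$. In (a), take $\eta=r^2/(9n^2)$, for which the last sum in (6) is at most $r\eta^{3/2}+\pi k/2$. In (b), take $\eta=\varepsilon$, for which that sum is at most $\pi k/2$.

Part (c) is trivial if $s>1/12$. Otherwise, $\eta=2s$ gives $\zeta_r\ge sr/n-(3s)^{3/2}$. In each part, if $\nu\ge1$, set $r=\nu$ and use $\zeta_\nu\le0$. ∎

**Remark 1.** Parts (a) and (b) allow arbitrary positive inertia and damping at the $k$ exceptional microgrids. For $k=0$, part (a) recovers the exclusion of unstable modes in [1, Theorem 1(c)] and adds a lower bound on the damping of every mode.

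### B. Rings That Attain the Bounds

**Theorem 2.** *Let $n\ge3$, $1\le k\le n$, $0<s\le1$, and $0\le\varepsilon<1$. Let $\tau>0$ satisfy*

$$n\tau^4\le k,\qquad4n\varepsilon\tau^2\le ks.$$

*There is a ring of $n$ microgrids with an EP in $\Omega$ at which $k$ indices equal $s$, the others equal $-\varepsilon$, and at least $\lfloor n\tau\sqrt s/11\rfloor$ modes have positive real part.*

*Proof.* See Appendix C. ∎

Taking $\varepsilon=0$ and $\tau=(k/n)^{1/4}$ gives $\lfloor k^{1/4}n^{3/4}\sqrt s/11\rfloor$ unstable modes. For $k=n$, this matches Corollary 1(c). The other two parts are matched as follows.

**Corollary 2.** *Let $n\ge3$, $1\le k\le n$, and $0\le\varepsilon\le1/4$. Let $\nu^*$ be the maximum of $\nu$ over all networks of $n$ microgrids and all EPs in $\Omega$ at which at least $n-k$ microgrids have margin $\varepsilon$. Then*

$$\left\lfloor\frac{\Psi}{22}\right\rfloor\le\nu^*\le3.04\,\Psi,\qquad\Psi=\min\left\{k^{1/4}n^{3/4},\ \sqrt{kn/\varepsilon}\right\},$$

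*where the second entry is omitted if $\varepsilon=0$.*

*Proof.* Combine Corollary 1 with Theorem 2 for $s=1$ and $\tau=\Psi/(2n)$. ∎

The rings in Theorem 2 operate near the boundary of $\Omega$. The next result shows that the exponent $3/4$ does not depend on this feature.

**Theorem 3.** *Fix $0<s\le1$, $\varrho>0$, and $0<\Delta<\pi/2$. There is a constant $c>0$ with the following property. For all sufficiently large $n$, some ring of $n$ microgrids has an EP in $\Omega$ such that:*

*(a) all voltage magnitudes equal $1$, all angles lie in $[0,\Delta]$, and every line has $R/X\le\varrho$;*

*(b) one index equals $s$, and all other microgrids comply;*

*(c) at least $c\,(n/\log n)^{3/4}$ modes have positive real part.*

*Proof.* See Appendix D. ∎

### C. Intuition and a Damping Paradox

- **Note 1:** A microgrid with $s_i=0$ acts as a second-order Butterworth filter. It adds a phase lag $t$ while losing only about $t^4/8$ in logarithmic gain. The gain supplied by $k$ violators therefore supports a total lag $nt$ with $nt^4\approx k$. Each $2\pi$ of that lag creates one unstable mode.

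- **Note 2:** A margin adds a loss of about $\varepsilon t^2/2$, which changes the worst-case order once $\varepsilon\gg\sqrt{k/n}$. For comparison, the distributed tuning in [1, Table I, Case (a3)] leaves every normalized index in $[-0.004,0]$.

- **Note 3:** The damping bounds for $k=0$ also have the right order. In a one-way ring with all $\tau_i=1$ and $s_i=-\varepsilon$, some eigenvalues solve $\log g_i(\lambda)=2\pi jl/n$. Inverting the Taylor series of $\log g_i$ gives, for small $r/n$,
$$\zeta_r\le\left(\frac{\pi\varepsilon r}{n}+\frac{\pi^3r^3}{n^3}\right)\left(1+O(r^2/n^2)\right).$$
By Lemma 3 in Appendix C, physical rings approach these values.

- **Note 4:** In the presence of one violator, raising the damping of the compliant microgrids can turn a stable ring into one with at least $\lfloor\sqrt n/22\rfloor$ unstable modes. No index increases during this change. Appendix C gives the proof. That damping can act nonmonotonically with a nonsymmetric stiffness matrix was observed in [4, Remark 3.9].

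## V. A Worked Example

Consider a one-way ring of $100$ microgrids. One has $s_1=1$ and $\tau_1=1$. The other $99$ have $s_i=0$ and $\tau_i=0.44$. Since $99(0.44)^4/4<1$,

$$\prod_i|g_i(jt)|^2<\exp(-t^2+2t^4)\le1\qquad\text{for }0<t\le1/\sqrt2.$$

At $t=1/\sqrt2$, the phase of $g_1$ exceeds $0.95$, and each of the other phases exceeds $0.315$. The total exceeds $32.1>10\pi$.

By Lemma 4 in Appendix C, the ring has at least five unstable modes, that is, ten eigenvalues in $\mathbb C_+$. The same holds for all physical rings close enough to it. Halving the inertia of the one violator makes it comply and removes all five modes.

## VI. Conclusions

For swing equations with an EP in $\Omega$, the worst-case number of unstable modes under partial compliance has order

$$(\text{number of violators})^{1/4}\times(\text{number of microgrids})^{3/4}.$$

The certificate of [1] therefore cannot be extended to a count that depends only on the violators. It does imply that a vanishing fraction of violators produces only $o(n)$ unstable modes.

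These are worst-case results, and the constructions use lines of very different strengths. The constants are not optimized: Corollary 1(a) improves on the trivial count only when $n$ exceeds about $85k$. We have not determined whether the logarithm in Theorem 3 is necessary, nor the optimal dependence on the size of the violations when they are both few and small.

## Appendix A: Proof of Proposition 1

Suppose first that $\theta>1/2$. Since $K$ is real, the spectrum of $\Im K$ is symmetric about zero. Hence $\Im K\preceq0$ on a subspace of dimension at least $n/2$. On that subspace $\cos\theta\,\Re K-\sin\theta\,\Im K\succeq0$, so the count is at most $n/2\le n\theta$.

Now let $\theta\le1/2$ and $N=\lfloor\pi/\theta\rfloor+1$, so that

$$(N-1)\theta\le\pi<N\theta\le\pi+\theta.$$

A *circulation* is a nonnegative matrix $F$ whose row and column sums agree at each node. Write $K_F(x)=\sum_{i,h}F_{ih}\bar x_i(x_i-x_h)$. Then $x^*Kx=K_F(x)$ for the circulation $F_{ih}=\mu_iA_{ih}$.

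**Step 1: Remove the short cycles.** While the support of $F$ contains a directed cycle of length less than $N$, subtract the largest possible constant flow along it. Each subtraction deletes an arc. The process therefore ends with a circulation $F'$ that has no closed walk of positive length less than $N$.

A unit flow on a cycle of length $\ell$ contributes a normal matrix with eigenvalues $1-e^{2\pi jl/\ell}$. The nonzero ones have arguments of modulus at most $\pi/2-\pi/\ell$. For $\ell<N$, this is at most $\pi/2-\theta$. Thus each removed cycle contributes nonnegatively to $\Re(e^{j\theta}K_F)$.

Let $E$ be a subspace on which $\Re(e^{j\theta}K_F)$ is negative definite. Then $\Re(e^{j\theta}K_{F'})$ is also negative definite on $E$. If $F'=0$, then $E=\{0\}$ and we are done.

**Step 2: Follow the remaining flow.** Scale $F'$ to have total mass one, and let $\mu'_i$ be its row sums. Let $X_1,\dots,X_N$ be the stationary Markov chain with $\Pr(X_t=i,X_{t+1}=h)=F'_{ih}$. Its $N$ states are almost surely distinct.

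Put $\|x\|^2=\sum_i\mu'_i|x_i|^2$. This defines a norm on $E$, because $\|x\|=0$ implies $K_{F'}(x)=0$. For $x\in E$ with $\|x\|=1$, the random variables $Z_t=e^{jt\theta}x_{X_t}$ are unit vectors in $L^2$, and

$$\Re\,\mathbb E[\bar Z_tZ_{t+1}]=\cos\theta-\Re\big(e^{j\theta}K_{F'}(x)\big)>\cos\theta.$$

In $L^2$, viewed as a real Hilbert space, consecutive $Z_t$ thus make an angle less than $\theta$. Since $(N-1)\theta\le\pi$, the triangle inequality for angles gives $\Re\,\mathbb E[\bar Z_tZ_{t'}]\ge\cos((t-t')\theta)$. Summing over $t$ and $t'$,

$$\Gamma(x):=\mathbb E\Big|\sum_{t=1}^Ne^{jt\theta}x_{X_t}\Big|^2\ \ge\ \frac{\sin^2(N\theta/2)}{\sin^2(\theta/2)}\ \ge\ \cot^2(\theta/2).$$

**Step 3: Take the trace.** The form $\Gamma$ is positive semidefinite on all vectors indexed by the support of $\mu'$. If $x$ is the indicator of node $i$ divided by $\sqrt{\mu'_i}$, at most one term of the sum is nonzero, so $\Gamma(x)=N$. These vectors form an orthonormal basis, and hence the trace of $\Gamma$ is at most $nN$. Therefore

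$$\dim E\le nN\tan^2(\theta/2)\le n\theta\,(\pi+\theta)\frac{\tan^2(\theta/2)}{\theta^2}.$$

The factor multiplying $n\theta$ increases with $\theta$ and is less than $0.96$ at $\theta=1/2$. ∎

## Appendix B: Proof of Theorem 1

We first choose a multiplier for a single microgrid.

**Lemma 2.** *Let $s>-1$, $c=(1+s)/2$, and $0<\eta\le1/4$. There are $b,\gamma\ge0$ such that, with*

$$z=1-\eta+j\gamma,\qquad u=z-c+b,\qquad W=\begin{bmatrix}1&c\\c-b&cz\end{bmatrix},$$

*the following statements hold.*

*(i) $2(1-\eta)(\Re u-\gamma\tan\eta)\ge|z|^2$.*

*(ii) $\Re W\succ0$. The larger phase of $W$ is nonnegative, and the smaller is at least $-\Phi_\eta(s)$.*

*Proof.* Statement (i) is equivalent to

$$b-\frac{s+\eta}{2}\ \ge\ \frac{\gamma^2}{2(1-\eta)}+\gamma\tan\eta.\tag{7}$$

Moreover,

$$\Re W=\begin{bmatrix}1&c-b/2\\c-b/2&c(1-\eta)\end{bmatrix},\qquad\Im W=\begin{bmatrix}0&-jb/2\\jb/2&c\gamma\end{bmatrix}.$$

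The trace of $\Im W$ is nonnegative, so at most one phase can be negative.

*Case 1: $s\le-\eta$.* Take $b=\gamma=0$. Then (7) holds, and $W$ is Hermitian. It is positive definite because $0<c<1-\eta$.

*Case 2: $s>1/4-\eta$.* Take $b=2c$ and $\gamma=0$. Then (7) holds, and $\Re W$ is a positive diagonal matrix. Every phase exceeds $-\pi/2$.

*Case 3: $-\eta<s\le1/4-\eta$.* Put $\chi=s_++\eta\in[\eta,1/4]$, and take

$$b=\chi\min\{1,1+s\},\qquad\gamma=\tfrac12\sqrt\chi.$$

The left side of (7) equals $\chi/2$ if $s\ge0$. If $s<0$, it equals $\chi/2+s(\chi-1/2)\ge\chi/2$. The right side is at most $\chi/6+\chi/3$, because $\gamma\le1/4$ and $\tan\eta\le4\chi/3$. This proves (i).

Next, $0<b\le2c$ and $c\le5/8<1-\eta$, so $\Re W\succ0$. For $\varphi=\chi^{3/2}$,

$$\det(\Im W+\varphi\,\Re W)=\frac{(1+s)\chi^2-b^2}{4}+\varphi^2\det\Re W>0.$$

The first diagonal entry is $\varphi>0$, so this matrix is positive definite. Both phases therefore exceed $-\arctan\varphi\ge-\Phi_\eta(s)$. ∎

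*Proof of Theorem 1.*

**Step 1: Assemble the multiplier.** Apply Lemma 2 at each microgrid. Put $\mathcal W=\bigoplus_i\mu_i\tau_iW_i$ and $H=-\mathcal WJ$. By (3),

$$\xi^*H\xi=x^*Kx+\sum_i\mu_i\big(u_i|p_i|^2-z_i\bar p_iq_i\big).\tag{8}$$

For $0\le\alpha\le\eta$, we have $\Re(e^{j\alpha}u_i)\ge\cos\alpha\,(\Re u_i-\gamma_i\tan\eta)$. Lemma 2(i) and the arithmetic–geometric mean inequality then give

$$\frac{1-\eta}{2\cos\alpha}|q_i|^2+\Re\Big[e^{j\alpha}\big(u_i|p_i|^2-z_i\bar p_iq_i\big)\Big]\ge0.\tag{9}$$

Taking $\alpha=0$ and using (5) yields $\Re(\xi^*H\xi)\ge\eta\mathcal D(x)$. If $\Re(\xi^*H\xi)=0$, then $x$ is constant and $q=0$. Since $\Re u_i>0$, equation (8) then forces $p=0$. Thus

$$\Re(\xi^*H\xi)>0\quad\text{whenever }J\xi\ne0.\tag{10}$$

**Step 2: Rotate the form.** Let $0<\theta\le1$ and $\alpha=\eta\theta$. By Proposition 1, the inequality $\Im(x^*Kx)\le\cot\theta\,\mathcal D(x)$ holds on a subspace of codimension at most $n\theta$. On that subspace,

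$$\Re(e^{j\alpha}x^*Kx)\ge\frac{\sin(\theta-\alpha)}{\sin\theta}\,\mathcal D(x)\ge\frac{1-\eta}{\cos\alpha}\,\mathcal D(x).$$

The second inequality follows from the concavity of the sine:

$$2\cos\alpha\sin(\theta-\alpha)=\sin\theta+\sin((1-2\eta)\theta)\ge2(1-\eta)\sin\theta.$$

Together with (5), (8), and (9), this shows that $\Re(e^{j\alpha}\xi^*H\xi)\ge0$ for all such $x$ and all $p$. Hence

$$\operatorname{neg}\Re(e^{j\eta\theta}H)\le n\theta.\tag{11}$$

**Step 3: Restrict to the least damped modes.** For $l\le r$, represent the $l$-th mode by its eigenvalue $\lambda_l$ with negative imaginary part. Then $\arg(-\lambda_l)=\pi/2-\zeta_l$. Schur's theorem gives a $2n\times r$ matrix $U$ with orthonormal columns such that $JU=U\Lambda$, where $\Lambda$ has eigenvalues $\lambda_1,\dots,\lambda_r$.

Put $X=U^*\mathcal WU$ and $Z=U^*HU=-X\Lambda$. Lemma 2 gives $\Re X\succ0$. Since $\Lambda$ is invertible, (10) gives $\Re Z\succ0$.

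The bound (11) also holds for the compression $Z$. Apply Lemma 1(i) with $\theta<l/n$, and let $\theta$ increase to $l/n$. This gives

$$\phi_l(Z)\le\frac\pi2-\frac{\eta l}{n}.$$

The phases of $\mathcal W$ are those of its blocks. Lemmas 1(ii) and 2(ii) therefore give $\sum_l\phi_l(X)\ge-\sum_{i\le r}\Phi_\eta(s_i)$. Finally, Lemma 1(iii), applied to $X^{-1}Z=-\Lambda$, yields

$$\sum_{l=1}^r\Big(\frac\pi2-\zeta_l\Big)\le\sum_{l=1}^r\Big(\frac\pi2-\frac{\eta l}{n}\Big)+\sum_{i=1}^r\Phi_\eta(s_i).$$

This is (6). ∎

## Appendix C: Proof of Theorem 2

Ring indices are taken modulo $n$. Let $C$ be the cyclic shift, with $C_{i,i+1}=1$. The *one-way ring* is the system (3) with $A=C$. The first lemma shows that it is a limit of physical networks.

**Lemma 3.** *Let $n\ge3$, and let $A$ be a stochastic matrix whose positive entries are exactly $A_{i,i\pm1}$. Suppose that*

$$\mathcal A:=\sum_i\log\frac{A_{i,i+1}}{A_{i,i-1}}\ge0.$$

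*Let $\tau_i,c_i>0$ and $0<\Delta<\pi/2$. The data $(A,\tau_i,c_i)$ arise from a ring with an EP in $\Omega$, unit voltage magnitudes, angles in $\{0,\Delta\}$, and R/X ratios at most*

$$\varrho_0=\cot\Delta\,\tanh\frac{\mathcal A}{2\lfloor n/2\rfloor}.$$

*Proof.* For odd $i<n$, set $\delta_i=\Delta$ and give the line $(i,i+1)$ the ratio $R/X=\varrho_0$. Set the other angles to zero and make the other lines lossless.

A line with $R/X=\tan\psi$ has $\theta_{ih}=\pi/2+\psi$. Since $\varrho_0\tan\Delta<1$, the inequalities defining $\Omega$ hold. The ratio $\kappa_i=w_{i,i+1}/w_{i+1,i}$ equals $1$ on the lossless lines. On each of the other $\lfloor n/2\rfloor$ lines, it equals

$$\frac{1+\varrho_0\tan\Delta}{1-\varrho_0\tan\Delta}.$$

Thus $\prod_i\kappa_i=e^{\mathcal A}$, and the cyclic equations

$$a_iA_{i,i+1}=\kappa_i\,a_{i+1}A_{i+1,i}$$

have a positive solution $a$. Choose the admittance magnitudes so that $w_{i,i+1}=a_iA_{i,i+1}$. Then $L=\operatorname{diag}(a)(I-A)$. Finally, put $d_i=a_i\tau_i$ and $m_i=a_ic_i\tau_i^2$, and take the resulting power injections as the setpoints. ∎

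Each $g_i$ has both roots in the open left half plane. Hence $f=\sum_i\log g_i$, with $f(0)=0$, is analytic on a neighborhood of $\overline{\mathbb C}_+$. Also,

$$\det(G-C)=e^f-1.$$

**Lemma 4.** *The function $f$ is injective on $\overline{\mathbb C}_+$, and $t\mapsto\Im f(jt)$ is strictly increasing. For every real $t$, the image $f(\mathbb C_+)$ contains the ray $f(jt)+(0,\infty)$.*

*Consequently, if $\Re f(jt)<0$ for $0<t\le t_1$ and $\Im f(jt_1)>2\pi r$, the one-way ring has at least $r$ modes with positive real part.*

*Proof.* The derivative $f'$ is a sum of terms $1/(\lambda-\lambda_0)$ with $\Re\lambda_0<0$. Thus $\Re f'>0$ on $\overline{\mathbb C}_+$. Integration along segments gives injectivity and monotonicity.

Solve $d\lambda/dv=1/f'(\lambda)$ with $\lambda(0)=jt$. Along the solution, $\Re\lambda$ strictly increases and $f(\lambda(v))=f(jt)+v$. Since $\Re f\to\infty$ as $|\lambda|\to\infty$, the solution exists for all $v\ge0$. This proves the statement about rays.

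Under the final hypotheses, these rays contain $2\pi jl$ for $l=1,\dots,r$. The preimages are distinct eigenvalues in $\mathbb C_+$. Because $f(\bar\lambda)=\overline{f(\lambda)}$, none is real and no two are conjugate. ∎

*Proof of Theorem 2.* Give the $k$ violators $\tau_i=1$ and the other microgrids $\tau_i=\tau$. Note that $\tau\le1$. From (4),

$$|g_i(jt)|^2=1-s_i\tau_i^2t^2+c_i^2\tau_i^4t^4.$$

Put $t_1=\sqrt{s/2}$. For $0<t\le t_1$, the inequality $\log y\le y-1$ gives

$$2\Re f(jt)\le k(t^4-st^2)+n\big(\varepsilon\tau^2t^2+\tfrac14\tau^4t^4\big)\le kst^2\big(-\tfrac12+\tfrac14+\tfrac18\big)=-\frac{kst^2}{8}.\tag{12}$$

Since $\Re g_i(jt)\le1$, we have $\arg g_i(jt)\ge\arctan(\tau t)$. The concavity of the arctangent gives

$$\Im f(jt_1)\ge n\tau\sqrt s\,\arctan\frac1{\sqrt2}>2\pi\,\frac{n\tau\sqrt s}{11}.\tag{13}$$

Lemma 4 supplies the required modes for $A=C$. They persist for $A=(1-\beta)C+\beta C^{\mathsf T}$ with small $\beta>0$, and Lemma 3 realizes this matrix. ∎

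*Proof of Note 4.* Let $s_1=\tau_1=1$, and give the other microgrids $s_i=0$ and $\tau_i=\tau'$. By the maximum principle, $|1/g_i|\le1$ on $\overline{\mathbb C}_+$ for $i>1$. An eigenvalue $\lambda\in\overline{\mathbb C}_+$ of the one-way ring thus satisfies $|1+\lambda+\lambda^2|\le1$, so $|\lambda|\le2$.

For small $\tau'$, it follows that $|\Im f(\lambda)|<\pi+O(n\tau')<2\pi$. Hence $f(\lambda)=0$ and $\lambda=0$. This root is simple, so the ring is stable apart from its rotational symmetry.

Now multiply $d_i$, for $i>1$, by $\tau/\tau'>1$, where $\tau=1/(2\sqrt n)$. The indices of these microgrids decrease to $(\tau'/\tau)^2-1$. Equations (12) and (13) apply with $k=s=1$ and give $\lfloor\sqrt n/22\rfloor$ unstable modes. Both conclusions persist for the physical rings with small $\beta>0$. ∎

## Appendix D: Proof of Theorem 3

Let

$$N=\left\lfloor\frac{\varrho\tan\Delta}{15}\cdot\frac{n}{\log n}\right\rfloor,\qquad\beta=n^{-5},$$

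with $n$ large enough that $3\le N\le n/2$.

**Step 1: Construct the ring.** Divide the ring into $N$ consecutive cells, each with at least two nodes. Call the first node of a cell its *head*. At the first two nodes of each cell, set $A_{i,i-1}/A_{i,i+1}=\beta$. At all other nodes, set $A_{i,i\pm1}=1/2$. Then $\mathcal A=10N\log n$, so Lemma 3 gives (a).

Give the heads the parameters used in the proof of Theorem 2 for $N$ nodes, with $k=1$, $\varepsilon=0$, and $\tau=N^{-1/4}$. Give every other node index $0$ and time constant $\tau'>0$. This gives (b).

Let $G_H$, $f$, and $C$ refer to the $N$-node one-way ring formed by the heads. As $\tau'\to0$, the function $\det(G-A)$ converges locally uniformly to a positive multiple of $\det(G_H-\hat A)$. Here $\hat A$ is the transition matrix of the chain $A$ observed only at the heads, as follows by taking a Schur complement.

From a head, the chain moves forward with probability at least $1-\beta$. From the second node of a cell, the gambler's ruin formula bounds the probability of returning to that head before reaching the next by $n\beta$. Hence, in the maximum row sum norm,

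$$\|\hat A-C\|\le2(n+1)\beta\le4n^{-4}.\tag{14}$$

**Step 2: Enclose the modes.** Put $\rho=s/(20N^2)$. For $1\le l\le\lfloor N^{3/4}\sqrt s/11\rfloor-1$, let $D_l$ be the closed disk of radius $\rho$ centered at $2\pi jl$.

For $0\le t\le t_1$, we have $\Re g_i(jt)\ge1/2$, and hence $\Im f(jt)\le2Nt$. Together with (13), this shows that every point of $D_l$ has imaginary part $\Im f(jt)$ for some $t\in[1/N,t_1]$. For such $t$, (12) gives

$$\Re f(jt)\le-\frac{s}{16N^2}<-\rho.$$

By Lemma 4, $D_l\subset f(\mathbb C_+)$. The sets $f^{-1}(D_l)$ are therefore disjoint closed Jordan domains in $\mathbb C_+$. They avoid the real axis and one another's conjugates. Each contains exactly one zero of $\det(G_H-C)$, and $|1-e^{-f}|\ge\rho/2$ on its boundary.

**Step 3: Perturb.** Put $T=G_H^{-1}$. Since $(TC)^N=e^{-f}I$,

$$(G_H-C)^{-1}=\frac1{1-e^{-f}}\sum_{v=0}^{N-1}(TC)^vT.$$

Each row of each summand has one nonzero entry, which is a product of distinct factors $1/g_i$. On $\overline{\mathbb C}_+$, the compliant factors have modulus at most $1$. The violator's factor has modulus at most $2$, because

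$$|g_1(jt)|^2\ge1-\frac{s^2}{(1+s)^2}\ge\frac34.$$

On each boundary we therefore have $\|(G_H-C)^{-1}\|\le4N/\rho=80N^3/s$.

For large $n$, the product of this bound and the bound in (14) is less than one. No zero then crosses a boundary as $C$ moves along the segment to $\hat A$. By the argument principle, each domain contains a zero of $\det(G_H-\hat A)$. By Hurwitz's theorem, it contains an eigenvalue of the full ring for all sufficiently small $\tau'>0$.

This gives at least $\lfloor N^{3/4}\sqrt s/11\rfloor-1$ modes with positive real part, which proves (c). ∎
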